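# Can a Two-Party Election Game Be Both Stable and Efficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the egoistic two-party election game of Lin, Lu and Chen, each party nominates a candidate and a rule sets the winning odds. Call a rule *stable* if it guarantees a pure Nash equilibrium. The linear link, softmax and hardmax rules are stable, but their price of anarchy is 2, the same as that of a coin flip. We prove that this is unavoidable for *monotone* rules, which depend only on the nominees' social utilities, respond to them monotonically, and break ties fairly. Every stable monotone rule has price of anarchy exactly 2. No continuity or functional form is assumed. If social utilities are confined to a range of ratio Λ, the best value is 2 − Θ(1/log Λ).

We then determine what can be gained by dropping either requirement. The unstable Bradley-Terry rule has price of anarchy exactly (1+√5)/2, which confirms a conjecture of Lin, Lu and Chen. Measured against the best candidate, the optimal guarantee of a monotone rule is 1+1/√3. Finally, odds proportional to the parties' *stakes* give an exact potential game with guarantee 3/2 against the best candidate, and no rule that sees only the two nominees does better. These three bounds hold even for coarse correlated equilibria.

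**Keywords:** Two-party election game; Nash equilibrium; price of anarchy; distortion; potential game

## 1 Introduction

A party choosing its nominee faces a trade-off. A partisan candidate serves its supporters well, while a candidate with broader appeal is more likely to win. Electoral competition is supposed to push both parties toward the second kind.

Lin, Lu and Chen [6] introduced the *two-party election game* to test this idea. A candidate is described by the utilities that he or she brings to the two camps of supporters. Their sum, the *social utility*, determines the winning odds, and each party maximizes the expected utility of its own camp. The game is *egoistic* if each camp prefers all of its own candidates to all opposing ones. We assume egoism throughout.

The two questions of [6] are whether nominations settle at a pure Nash equilibrium (PNE), and how good such an equilibrium is. For the linear link and softmax rules a PNE always exists, and the price of anarchy (PoA) is 2 [6,7]. However, a fair coin has both of these properties too. These bounds therefore show no benefit from competition. The third rule of [6], the Bradley-Terry rule, was conjectured to beat 2, and it is the one that can fail to have a PNE.

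In this paper, we show that this pattern is forced. We also identify its cause: the odds depend on the social utilities alone.

### 1.1 Our Results

Call a rule *monotone* if the winning probability is a function of the two social utilities that weakly increases in one's own, weakly decreases in the rival's, and equals 1/2 at a tie. All three rules of [6] are monotone. The PoA compares an equilibrium with the best pair of nominees under the same rule. The *distortion* compares it with the best candidate, a stronger benchmark that does not depend on the rule.

- **Stability costs a factor of 2.** Every monotone rule that guarantees a PNE has PoA exactly 2 (Theorem 3). The lower bound holds even for the best equilibrium, and it uses the guarantee only for two candidates per party.
- **A bounded range helps little.** If social utilities lie in an interval whose endpoints have ratio Λ, the best PoA of a stable monotone rule is 2 − Θ(1/log Λ) as Λ grows (Theorems 3 and 4).
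- **Unstable monotone rules do better.** The PoA of the Bradley-Terry rule is the golden ratio (Theorem 5). The least distortion of a monotone rule is 1+1/√3 ≈ 1.577 (Theorem 6).
- **One non-monotone rule achieves both goals.** A party's *stake* is what its camp gains if its nominee wins instead of the rival. Odds proportional to the stakes give an exact potential game with distortion 3/2. This is optimal among all rules that see only the two nominees, stable or not (Theorem 7).

Theorems 5–7 cover mixed and coarse correlated equilibria, so they also apply to instances with no PNE.

The main technical step is a structure theorem (Theorem 1). Unless a stable monotone rule has a sharp cutoff, it is automatically continuous, and its total response to a doubling of social utility, summed over well-separated scales, is bounded by an absolute constant. At some scale it must therefore be nearly a coin flip.

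### 1.2 Related work

*Election games.* The closest work is [6] and its sequel by Lin, Lu, Chen and Hung [7]. The sequel bounds the PoA by the number of parties for cross-monotone, order-preserving rules. It also shows that hardmax is stable and that softmax is unstable with three parties. A version with continuous policies is studied in [8]. These papers give upper bounds for classes of rules and lower bounds for particular rules, whereas we optimize over the rule. The game is a relative of the models of policy-motivated parties of Wittman [15] and Calvert [1].

*Design subject to equilibrium existence.* Minimizing the PoA among rules that guarantee a PNE was studied for network cost sharing by Chen, Roughgarden and Valiant [2]; see also [5]. The term distortion is borrowed from Procaccia and Rosenschein [12]. Our bounds for coarse correlated equilibria use fixed deviations in the manner of Roughgarden [13].

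*Contests.* Odds proportional to the stakes are the known equilibrium odds of a lottery contest with unequal valuations [11]. Epstein and Nitzan [4] and Münster [10] study how a costly contest moderates the proposals made before it. These odds also equalize the parties' expected losses, as in Chun's equal-loss principle [3]. We claim no novelty for the formula, only for its stability and optimality in the election game.

## 2 Preliminaries

Parties $A$ and $B$ have finite nonempty sets of candidates. A candidate is a pair of nonnegative numbers: first the utility for $A$'s supporters, then the utility for $B$'s supporters. We write
$$A_i=(x_i,y_i),\qquad B_j=(x'_j,y'_j),\qquad s_i=x_i+y_i,\qquad t_j=x'_j+y'_j .$$
The social utilities $s_i,t_j$ lie in $(\ell,b]$. Unless stated otherwise $\ell=0$, which is the model of [6]. A party with one candidate may be given a second copy without affecting any bound.

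The *stakes* in state $(i,j)$ are
$$\alpha_{ij}=x_i-x'_j,\qquad \beta_{ij}=y'_j-y_i .$$
Egoism says that all stakes are positive. We omit indices when the state is clear. Note that $\alpha-\beta=s-t$, $\alpha\le s$ and $\beta\le t$.

### 2.1 Two-Party Election Game

A *rule* maps the two nominees' utility pairs to the probability $p$ that $A$ wins. With $q=1-p$, the payoffs and the social welfare are
$$a_{ij}=x'+p\alpha,\qquad b_{ij}=y+q\beta,\qquad SU=a_{ij}+b_{ij}=ps+qt .$$

**Definition 1.** A rule is *stable* if every egoistic instance has a PNE. It is *monotone* if $p=P(s,t)$, where $P$ is nondecreasing in $s$, nonincreasing in $t$, and $P(t,t)=1/2$.

For a monotone rule put $Q=1-P$ and $W(s,t)=t+P(s,t)(s-t)$. Then $SU=W(s,t)\ge (s+t)/2$. Exchanging the parties turns $P(s,t)$ into the *mirror rule* $Q(t,s)$, and preserves monotonicity and stability. A rule need not equal its mirror.

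A *coarse correlated equilibrium* (CCE) is a distribution over states under which no party gains in expectation by switching to a fixed candidate. Pure and mixed Nash equilibria are special cases.

**Definition 2.** The *PoA* of a rule is the supremum, over instances and their PNE, of the largest welfare of a state divided by the equilibrium welfare. The *distortion* has the largest social utility of a candidate in the numerator instead. Both are defined for CCE in the same way, using expected welfare.

The PoA never exceeds the distortion. We call an instance *determined* if each party has a candidate that gives it a strictly higher payoff than each of its other candidates against every rival. Such an instance has only one CCE, and it is a PNE. All our lower bounds use determined instances.

The PoA part of the next lemma is known [7].

**Lemma 1.** *Under a monotone rule, if a PNE has social utilities $s,t$, then every candidate has social utility at most $s+t$. Hence the distortion and the PoA are at most 2.*

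*Proof.* Suppose that a candidate of $A$ has social utility $\sigma>s+t$. By egoism it gives $B$ less than $t$, so it gives $A$ more than $s\ge x$. It wins with probability at least $\max\{p,1/2\}$, so it is a profitable deviation. The same argument applies to $B$. ∎

**Lemma 2.** *Fix a monotone rule. Let $(\sigma-y^*,y^*)$ be a candidate of largest social utility in $A$. Then $y^*<t$ in every state, and every CCE satisfies*
$$\mathbb E[W(\sigma,t)]\le \mathbb E[W(s,t)+y^*p].$$

*Proof.* Egoism gives $0\le x'<t-y^*$. Let $p^*=P(\sigma,t)\ge p$. Switching to this candidate gains
$$p^*(\sigma-y^*)-px-(p^*-p)x'\ \ge\ p^*(\sigma-y^*)-ps-(p^*-p)(t-y^*).$$
The right side equals $W(\sigma,t)-W(s,t)-y^*p$. The expected gain is at most 0. ∎

## 3 Equilibrium Analysis

We first derive two constraints on a rule from games with two candidates per party. We then show that they force a rigid structure. In Sects. 3.1 and 3.2, $P$ is a monotone rule under which every instance with two candidates per party has a PNE.

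### 3.1 Two Candidates per Party

Take $s_1<s_2$ and $t_1<t_2<s_2$ in $(\ell,b]$. Write $\Delta s=s_2-s_1$, $\Delta t=t_2-t_1$, $P_{ij}=P(s_i,t_j)$ and $Q_{ij}=1-P_{ij}$. For $c\ge0$ and $g,f>0$, consider the instance in Table 1. Here $g$ and $f$ are the amounts that $A$ and $B$ give up by nominating their stronger candidates.

| Candidate | Utility for $A$ | Utility for $B$ |
|---|---|---|
| $A_1$ | $s_1-c$ | $c$ |
| $A_2$ | $s_1-c-g$ | $c+\Delta s+g$ |
| $B_1$ | $0$ | $t_1$ |
| $B_2$ | $\Delta t+f$ | $t_1-f$ |

**Table 1.** The test instance.

Its smallest stakes are
$$\beta_{22}=t_1-c-\Delta s-g-f,\qquad \alpha_{22}=\beta_{22}+s_2-t_2 .$$
So if $\beta_{22}>0$, all utilities are nonnegative and the instance is egoistic. The two directions in which deviations can cycle give the next two lemmas.

**Lemma 3.** *Suppose $P_{12}>0$ and $Q_{21}>0$. Put $w_j=(P_{2j}/P_{1j}-1)(s_2-t_j)$. If $\Delta s+w_1<t_1$, then $w_2\le w_1$.*

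*Proof.* Suppose $w_2>w_1$. Then $P_{12}<P_{11}$, since equality together with $P_{22}\le P_{21}$ would give $w_2\le w_1$. Choose $g$ with
$$w_1<g<\min\{w_2,\ t_1-\Delta s\}.$$
For small $\eta>0$, put $f=\eta$ and choose $c>0$ so that $\beta_{22}=\eta^2$.

Against $B_j$, the gain of $A$ from replacing $A_1$ by $A_2$ has the sign of $(P_{2j}/P_{1j}-1)\alpha_{2j}-g$. This tends to $w_j-g$ as $\eta\to0$. So for small $\eta$, party $A$ strictly prefers $A_1$ against $B_1$ and $A_2$ against $B_2$.

For small $\eta$ we also have
$$Q_{12}(\Delta s+g+\eta^2)>Q_{11}(\Delta s+g+\eta+\eta^2),\qquad Q_{21}(\eta+\eta^2)>Q_{22}\,\eta^2 .$$
Thus $B$ strictly prefers $B_2$ against $A_1$ and $B_1$ against $A_2$. There is no PNE, a contradiction. ∎

Now assume $t_2\le s_1$, so that all $P_{ij}\ge1/2$. Define
$$\gamma_j=1-\frac{P_{1j}}{P_{2j}},\qquad E_i=P_{i1}-P_{i2},\qquad \kappa=\frac{\Delta s+s_1\gamma_2}{t_1}.$$

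**Lemma 4.** *Suppose $t_2\le s_1$.*

*(a) If $Q_{22}>0$, then no $g,f>0$ satisfy both*
$$(s_1-\Delta t-f)\gamma_2<g<s_1\gamma_1\qquad\text{and}\qquad t_1\frac{E_1}{Q_{12}}<f<(t_1-\Delta s-g)\frac{E_2}{Q_{22}} .$$

*(b) We have $\gamma_1\le\gamma_2+\kappa$. If $\kappa\le1/2$, then also $E_2\le2E_1$.*

*Proof.* (a) Given such $g,f$, take $c=0$. Since $0\le E_2\le Q_{22}$, the last inequality gives $\beta_{22}>0$. The gain of $A$ from choosing $A_2$ over $A_1$ against $B_j$ has the sign of $\alpha_{1j}\gamma_j-g$. The gain of $B$ from choosing $B_2$ over $B_1$ against $A_i$ has the sign of $\beta_{i1}E_i/Q_{i2}-f$. So the four inequalities give the improving cycle
$$(1,1)\to(2,1)\to(2,2)\to(1,2)\to(1,1),$$
a contradiction.

(b) We claim that $\gamma_1\le\gamma_2$ or $(1-\kappa)E_2\le E_1$. If both fail, then $E_2>0$, so $Q_{12}\ge Q_{22}>0$, and
$$t_1E_1/Q_{12}<(t_1-\Delta s-s_1\gamma_2)E_2/Q_{22}.$$
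Taking $g$ slightly above $s_1\gamma_2$ leaves room for an $f$ that contradicts (a).

The inequality $\gamma_1\le\gamma_2$ is equivalent to $E_2/P_{22}\le E_1/P_{12}$, so in that case both conclusions hold.

Suppose instead that $(1-\kappa)E_2\le E_1$. The second conclusion is immediate. For the first, note that
$$(P_{21}-P_{11})-(P_{22}-P_{12})=E_2-E_1\le\kappa E_2\le\kappa/2,$$
and divide by $P_{21}$, using $P_{21}\ge P_{22}\ge1/2$. ∎

### 3.2 The Structure of Stable Monotone Rules

Call $z$ a *cutoff* if $P(s,t)=1$ whenever $t<z<s$, or if $P(s,t)=0$ whenever $s<z<t$. Under hardmax, for example, every point is a cutoff.

**Lemma 5.** *If an open interval $I\subseteq(\ell,b)$ contains no cutoff, then $P$ is continuous on $I^2$ and $0<P<1$ there.*

*Proof.* **Continuity on the diagonal.** Fix $z\in I$, and let
$$p_A=\lim_{\eta\downarrow0}P(z+\eta,z-\eta),\qquad p_B=\lim_{\eta\downarrow0}Q(z-\eta,z+\eta).$$
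The limits exist by monotonicity. They lie in $[1/2,1)$ because $z$ is not a cutoff.

Take $s_1=t_1=z-\eta^2$, $t_2=z+\eta^2$ and $s_2=z+\eta$. Then $P_{11}=1/2\le P_{22}$. As $\eta\to0$,
$$P_{21}\to p_A,\qquad P_{12}\to1-p_B,\qquad \Delta s+w_1\to0,\qquad \frac{s_2-t_2}{s_2-t_1}\to1 .$$
So Lemma 3 applies for small $\eta$, and in the limit it gives $4p_A(1-p_B)\ge1$. The mirror rule gives $4p_B(1-p_A)\ge1$. Multiplying,
$$4p_A(1-p_A)\cdot4p_B(1-p_B)\ge1 .$$
Hence $p_A=p_B=1/2$. By monotonicity, $P$ is continuous at $(z,z)$.

**Continuity elsewhere.** Let $J\subset I$ be a compact interval. Let $\omega(\delta)$ be the supremum of $1-P(s_1,t)/P(s_2,t)$ over $t\le s_1<s_2$ in $J$ with $\Delta s\le\delta$.

We claim that $\omega(\delta)\to0$ as $\delta\to0$. For $t=s_1$, uniform convergence follows from diagonal continuity and compactness. For $t<s_1$ it then follows from $\gamma_1\le\gamma_2+\kappa$, applied with $t_1=t$ and $t_2=s_1$. This gives uniform continuity in $s$ on the triangle $\{t\le s\}\cap J^2$.

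Next fix $\delta$ with $\delta+b\,\omega(\delta)\le(\min J)/2$, and let $K=\lceil |J|/\delta\rceil$. Given $t_1<t_2\le s$ in $J$, move the first argument from $t_2$ to $s$ in at most $K$ steps of length at most $\delta$. Every step has $\kappa\le1/2$. By Lemma 4(b),
$$P(s,t_1)-P(s,t_2)\le2^K\big(P(t_2,t_1)-\tfrac12\big).$$
This gives uniform continuity in $t$ on the same triangle. The mirror rule handles $s\le t$.

**Positivity.** Suppose $Q(s,t_0)=0$ for some $s,t_0\in I$. By continuity there is a least $s_2>t_0$ with $Q(s_2,t_0)=0$, and then a greatest $t_1\in[t_0,s_2)$ with $Q(s_2,t_1)=0$.

For $s_1\in(t_1,s_2)$ we have $\gamma_1=Q_{11}\ge Q(s_1,t_0)>0$. Also $\gamma_1\to0$ as $s_1\uparrow s_2$. Fix $s_1$ so that $\Delta s+s_1\gamma_1<t_1/2$.

Now let $t_2\downarrow t_1$. Then $E_2=Q_{22}>0$, while $E_1/Q_{12}\to0$ and $\gamma_2\to\gamma_1$. So for $t_2$ close to $t_1$, the values $f=t_1/2$ and $g=(s_1-t_1/4)\gamma_1$ contradict Lemma 4(a). Hence $Q>0$ on $I^2$, and the mirror rule gives $P>0$. ∎

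For $s\ge t$, define the *advantage* of $s$ over $t$ by
$$Z(s,t)=\big(P(s,t)-\tfrac12\big)+\big(Q(t,s)-\tfrac12\big).$$
Both terms are nonnegative.

**Theorem 1.** *Let $P$ be a monotone rule under which every instance with two candidates per party has a PNE. Let $I\subseteq(\ell,b)$ be an open interval with no cutoff. If the intervals $[4h_k/5,\,2h_k]$, $k=1,\dots,N$, lie in $I$ and have disjoint interiors, then*
$$\sum_{k=1}^N Z(2h_k,h_k)<64 .$$

*Proof.* Let $t_0$ be the smallest endpoint of these intervals. For $t_0\le r\le r'$ in $I$, put
$$\mu[r,r']=\ln\frac{P(r',t_0)}{P(r,t_0)}+\ln\frac{Q(t_0,r')}{Q(t_0,r)} .$$
This is nonnegative, additive over adjacent intervals, and at most $2\ln2$. We bound the advantage at each scale by that scale's share of $\mu$.

**Away from the diagonal.** Let $t_0<t<r<r'$ lie in $I$, and partition $[r,r']$ into short pieces $[s_1,s_2]$. By Lemma 5, Lemma 3 applies to every piece of a fine enough partition, with $t_1=t_0$ and $t_2=t$. It gives
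$$(r-t)\ln\frac{P(s_2,t)}{P(s_1,t)}\le w_2\le w_1\le r'\Big(\frac{P(s_2,t_0)}{P(s_1,t_0)}-1\Big).$$
Sum over the pieces and refine the partition. The ratios on the right tend to 1 uniformly, so the right side tends to $r'\ln\big(P(r',t_0)/P(r,t_0)\big)$. The left side is at least $(r-t)\big(P(r',t)-P(r,t)\big)$. Adding the mirror inequality, we obtain
$$Z(r',t)-Z(r,t)\le\frac{r'}{r-t}\,\mu[r,r']. \tag{1}$$

**Across the diagonal.** Let $t_0<t<t'<s<3t/2$ with $s\in I$. Apply Lemma 3 with $s_1=t_1=t$, $t_2=t'$ and $s_2=s$. This is allowed because $\Delta s+w_1\le2(s-t)<t$. Since $P_{12}\le1/2=P_{11}$, we get
$$\big(P(s,t')-P(t,t')\big)(s-t')\le\big(P(s,t)-\tfrac12\big)(s-t).$$
Adding the mirror inequality gives
$$\big(Z(s,t')+Z(t',t)\big)(s-t')\le Z(s,t)(s-t).$$
Divide by $s-t'$ and bound $Z(s,t)-Z(t',t)$ by (1). The result is
$$Z(s,t')\le\frac{t'-t}{s-t'}\,Z(s,t)+\frac{s}{t'-t}\,\mu[t',s]. \tag{2}$$

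**One scale.** Fix $k$ and measure utility in units of $h_k/5$, so that the $k$th interval is $[4,10]$. Put
$$\mu_k=\mu[4,10],\qquad M=\sup_{4<t\le5}(t-4)Z(6,t)\le1 .$$
For $0<\delta\le1/3$, apply (2) with $s=6$, $t=4+2\delta$ and $t'=4+3\delta$. It gives
$$Z(6,t')\le M/2+6\mu_k/\delta .$$
Multiplying by $3\delta\le1$ and taking the supremum yields $M\le M/2+18\mu_k$. Thus $Z(6,5)\le M\le36\mu_k$, and (1) gives $Z(10,5)\le46\mu_k$.

Summing over $k$, the total is at most $92\ln2<64$. ∎

For example, no rule $s^r/(s^r+t^r)$ with $r>0$ is stable on $(0,b]$, because it has no cutoff and gives the same positive advantage at every scale.

### 3.3 More than Two Candidates per Party

On a bounded range, a stable rule can spread its advantage evenly over the scales. Let $\ell>0$, $\Lambda=b/\ell\ge6$ and $\varepsilon=\ln(3/2)/\ln\Lambda$. Define the *power rule* by
$$P(s,t)=\tfrac12(s/t)^{\varepsilon}\quad(s\ge t),\qquad P(s,t)=1-P(t,s)\quad(s<t).$$
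Then $\varepsilon\le1/4\le P\le3/4$ on $(\ell,b]^2$.

**Theorem 2.** *The power rule is stable on $(\ell,b]$, for any numbers of candidates.*

*Proof.* We use the standard argument for two-player games with decreasing best responses [14]. Let
$$H(s,t)=\partial_s\ln P=\frac{\varepsilon}{s}\max\{1,Q/P\}.$$
The derivative $\partial_t\ln H$ is 0 for $t<s$, and is $\varepsilon/(tP)\le1/s$ for $t>s$. For any $s_1<s_2$ and $t_1<t_2$, write
$$\gamma_j=1-P_{1j}/P_{2j}=1-\exp\Big(-\int_{s_1}^{s_2}H(s,t_j)\,ds\Big).$$
The integral for $j=2$ is at most $e^{\Delta t/s_1}$ times the one for $j=1$. By concavity of $1-e^{-v}$, we get $\gamma_2\le e^{\Delta t/s_1}\gamma_1$.

Repeatedly delete a candidate if another one of the same party is at least as good in both own-party and social utility. By egoism and monotonicity, a PNE of the remaining game is a PNE of the original one. Order the remaining candidates by increasing social utility. Own-party utility then decreases.

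Take any two candidates of each party, and index them 1 and 2 in this order. We have $x'_2-x'_1\ge\Delta t$ and $\alpha_{11}\le s_1$, so
$$\alpha_{12}\gamma_2\le(\alpha_{11}-\Delta t)\,e^{\Delta t/s_1}\gamma_1\le\alpha_{11}\gamma_1 .$$
Party $A$ weakly prefers $A_2$ against $B_j$ exactly when $x_1-x_2\le\alpha_{1j}\gamma_j$. Hence this preference against $B_2$ implies the same preference against $B_1$.

It follows that $A$'s highest best response is nonincreasing in $B$'s choice, and symmetrically for $B$. Their composition is a nondecreasing map of a finite chain to itself. It has a fixed point, which gives a PNE. ∎

## 4 Price of Anarchy

The following lemma extends the tight example of [6] to an arbitrary monotone rule.

**Lemma 6.** *Let $P$ be monotone, and let $h,r\in(\ell,b]$ satisfy $h<r<2h$. If $P(r,h)<h/r$ and $Q(h,r)<h/r$, then some determined instance has equilibrium welfare $h$ and a state of welfare $r$.*

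*Proof.* For small $\eta>0$, take
$$A_1=(h,0),\quad A_2=(\tfrac r2+\eta,\tfrac r2-\eta),\quad B_1=(0,h),\quad B_2=(\tfrac r2-\eta,\tfrac r2+\eta).$$
Against $B_1$, candidate $A_1$ is strictly better because $h/2>P(r,h)(r/2+\eta)$. Against $B_2$, it is strictly better because $P(h,r)>0$, and so $P(h,r)(h-r/2+\eta)>\eta$. The same holds for $B_1$. States $(1,1)$ and $(2,2)$ have welfare $h$ and $r$. ∎

### 4.1 Stable Monotone Rules

**Theorem 3.** *Let $P$ be a monotone rule on $(\ell,b]$ under which every instance with two candidates per party has a PNE. Let $N$ be a positive integer with $b>2(5/2)^N\ell$. Then in some determined instance, the optimal state has at least $2-256/N$ times the equilibrium welfare. In particular, for $\ell=0$, every stable monotone rule has PoA and distortion exactly 2.*

*Proof.* We may assume $N>256$. Let $I=(\ell,b/2)$, and consider two cases.

1. *$I$ contains a cutoff $z$.* By mirroring, assume that $P(s,t)=1$ for $t<z<s$. For small $\eta>0$, give $B$ the single candidate $(0,z-\eta)$, and give $A$ the candidates $(z+\eta,0)$ and $(z,z-2\eta)$. Both win with certainty, so $A$ strictly prefers the first. The welfare ratio $(2z-2\eta)/(z+\eta)$ tends to 2.

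2. *$I$ contains no cutoff.* It contains $N$ consecutive intervals whose endpoints have ratio $5/2$. By Theorem 1, some $h$ with $[h,2h]\subset I$ has $Z:=Z(2h,h)<64/N$. Put $r=(2-256/N)h$. Then
$$h<r<(2-4Z)h\le\frac{2h}{1+2Z}.$$
Both $P(r,h)$ and $Q(h,r)$ are at most $1/2+Z<h/r$, so Lemma 6 applies.

If $\ell=0$, then $N$ is arbitrary, and Lemma 1 gives the matching upper bound. ∎

The rate in Theorem 3 is optimal up to a constant factor.

**Theorem 4.** *For $\Lambda=b/\ell\ge6$, the power rule has distortion at most $2-1/(20\ln\Lambda)$. Hence the infimum of the PoA over stable monotone rules is $2-\Theta(1/\log\Lambda)$ as $\Lambda\to\infty$, and so is that of the distortion.*

*Proof.* Consider a PNE with social utilities $s,t$. By symmetry, let the best candidate belong to $A$, with social utility $\sigma$. Lemma 1 gives $\sigma\le s+t$. Consider three cases.

1. If $s$ and $t$ differ by a factor of at least 2, then $|s-t|\ge(s+t)/3$ and $|p-1/2|\ge(\varepsilon\ln2)/2$. Hence $SU\ge(1+\varepsilon/5)(s+t)/2$.
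2. If $\sigma\le5(s+t)/6$, then $\sigma/SU\le5/3$.
3. Otherwise $\sigma>5s/4$ and $s>(s+t)/3$. Since $H\ge\varepsilon/s$, we have $p/P(\sigma,t)\le(4/5)^\varepsilon\le1-\varepsilon/5$. Lemma 2 gives $P(\sigma,t)(\sigma-t)\le ps$. Hence $\sigma\le(1-\varepsilon/15)(s+t)$.

In each case $\sigma/SU\le2(1-\varepsilon/15)\le2-1/(20\ln\Lambda)$. The last claim follows from Theorems 2 and 3. ∎

### 4.2 Bradley-Terry Model

Here $P(s,t)=s/(s+t)$ and $W(s,t)=(s^2+t^2)/(s+t)$. Lin, Lu and Chen [6] proved an upper bound of 2 and conjectured that the true value is smaller. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 5.** *The PoA of the Bradley-Terry rule is exactly $\varphi$, both for PNE and for CCE.*

*Proof.* We prove the upper bound; a tight example follows. Fix a CCE and scale utilities so that $\mathbb E[SU]=1$. Suppose that the candidates $A^*=(X,\sigma-X)$ and $B^*=(\tau-Y,Y)$ satisfy $W(\sigma,\tau)>\varphi$. By symmetry let $\sigma\ge\tau$, so that $\sigma>\varphi$. Egoism gives $\sigma<X+Y$.

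**Rough bounds.** Put $R=(1+\sqrt2)/2$. Minimizing over $t$ shows that $W(r,t)\ge r/R$ for all $r,t$. In Lemma 2 we have $y^*<Y\le\tau$ and $y^*p\le st/(s+t)\le SU/2$. So every candidate of $A$, and $A^*$ in particular, has social utility at most
$$R\min\{1+\tau,\ 3/2\}.$$
Thus $\sigma<1.82$ and $\tau>1/3$.

The function $W(\sigma,\tau)$ increases in $\sigma\ge\tau$ and is convex in $\tau$. Both $W(1.82,1/3)$ and $W(1.82,4/3)$ are below $1.615<\varphi$. Hence $\tau>4/3$.

**The two deviations.** Let $u=\mathbb E[ps]$ and $v=\mathbb E[qt]$, so $u+v=1$. By the Cauchy-Schwarz inequality, $\mathbb E[st/(s+t)]\le\sqrt{uv}$. Therefore
$$\mathbb E[s]\le S:=u+\sqrt{uv},\qquad \mathbb E[t]\le T:=v+\sqrt{uv}.$$
Note that $S,T\le R$, that $|S-T|\le1$, and that $uT+vS=2uv+\sqrt{uv}\le1$.

The deviations to $A^*$ and $B^*$ win with probabilities $p^*=\sigma/(\sigma+t)$ and $q^*=\tau/(\tau+s)$. By Jensen's inequality,
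$$\mathbb E[p^*]\ge\bar p:=\frac{\sigma}{\sigma+T},\qquad \mathbb E[q^*]\ge\bar q:=\frac{\tau}{\tau+S}.$$
The expected payoffs sum to 1, so $X\bar p+Y\bar q\le1$. Hence $X+Y\le1+R/\tau<1.91$. By egoism, every state then satisfies
$$s+t>(\tau-Y)+(\sigma-X)>1 .$$
Using this with $\tau\le\sigma\le\tau+1$ and $|S-T|\le1$, we obtain
$$\frac{\sigma-s}{\sigma+t}\le\frac{\sigma}{\sigma+s+t}\le\frac{\sigma}{\sigma+1}\le\frac{\bar p}{\bar q},\qquad \frac{\tau-t}{\tau+s}\le\frac{\tau}{\tau+s+t}\le\frac{\tau}{\tau+1}\le\frac{\bar q}{\bar p}. \tag{3}$$

The CCE conditions for the two deviations give
$$X\bar p\le u+\mathbb E[(p^*-p)x'-py],\qquad Y\bar q\le v+\mathbb E[(q^*-q)y-qx'].$$
Divide them by $\bar p$ and $\bar q$ respectively, and add. We have $p^*-p=q\frac{\sigma-s}{\sigma+t}$ and $q^*-q=p\frac{\tau-t}{\tau+s}$. So by (3), the coefficients of $x'$ and $y$ are nonpositive in every state. Hence
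$$\sigma<X+Y\le1+\frac{uT}{\sigma}+\frac{vS}{\tau}\le1+\frac1\tau=\varphi+\frac{\varphi-\tau}{\varphi\tau}.$$
This forces $\tau<\varphi$. Since $\sigma<1.82<\varphi\tau^2$, it also gives $\sigma(\sigma-\varphi)<\tau(\varphi-\tau)$. That is, $W(\sigma,\tau)<\varphi$, a contradiction. ∎

**A Tight Example.** If $h<r<\varphi h$, then $r/(r+h)<h/r$. Lemma 6 therefore gives determined instances whose ratio tends to $\varphi$.

### 4.3 The Optimal Monotone Rule

Let $\rho=1+1/\sqrt3$ and $\nu=(3\sqrt3-1)/2\approx2.098$. Define $P(s,t)=G(s/t)$, where for $r\ge1$,
$$\frac1{G(r)}=\max\big\{1,\ \ 1+\sqrt3-r,\ \ 2-\nu(r-1)\big\},\qquad G(1/r)=1-G(r).$$
This rule is monotone and equals its mirror. We use the constants
$$\theta=\frac{5-\sqrt3}{6}\approx0.5447,\qquad \lambda=\frac{\nu-1}{2}\approx0.5490,$$
which satisfy
$$1+\lambda\theta=\frac{3\sqrt3}{4},\qquad 1+\frac\nu2=\frac{3\sqrt3}{4}\,\rho,\qquad \lambda(1-\theta)=\frac14 .$$

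**Lemma 7.** *For this rule, write $p=P(s,t)$, $W=W(s,t)$ and $L(t)=1-W(1,t)$. Then:*

*(a) $pt\le W/\sqrt3$;*

*(b) $pt\le\nu W/2-\lambda t$;*

*(c) $L(t)\le\lambda\max\{0,\,t-\theta\}$ for $0<t\le1$.*

*Proof.* With $r=s/t$, parts (a) and (b) say that $G(r)(1+\sqrt3-r)\le1$ and $G(r)(2-\nu(r-1))\le1$. For $r\ge1$ they hold by definition.

For $r<1$, (b) implies (a). Put $d=1/r-1\ge1-r$. Then (b) is equivalent to
$$\max\{0,\ \sqrt3-1-d,\ 1-\nu d\}\cdot\big(1+\nu(1-r)\big)\le1 .$$
This follows from $(1-\nu d)(1+\nu d)\le1$ and $(3/4-d)(1+2.1d)<1$.

For (c), we have $L(t)=(1-t)(1-G(1/t))$. Consider which term attains the maximum in the definition of $G(1/t)$.

1. If it is the first, then $L(t)=0$.
2. If it is the second, then $t\ge1/\sqrt3>\theta$ and $1-G(1/t)=(\sqrt3t-1)/((1+\sqrt3)t-1)$. The claim follows from the identity
$$\lambda(t-\theta)\big((1+\sqrt3)t-1\big)-(1-t)(\sqrt3t-1)=\frac{3\sqrt3}{4}(\rho t-1)^2 .$$
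3. If it is the third, then $1/t-1\le(2-\sqrt3)/(\nu-1)<1/4$. So $t>4/5$, and $L(t)<1/10<\lambda(t-\theta)$. ∎

**Theorem 6.** *The rule $G$ has distortion $1+1/\sqrt3$, both for PNE and for CCE. No rule that depends only on the two social utilities has smaller distortion, even on determined instances.*

*Proof.* We prove the upper bound; the example below gives the rest. By symmetry and scaling, let the best candidate belong to $A$ and have social utility 1. Lemma 2 gives
$$1\le\mathbb E[W+y^*p+L(t)]. \tag{4}$$

If $y^*\ge\theta$, then $t>\theta$ in every state. By Lemma 7(b,c),
$$y^*p+L(t)\le pt+\lambda(t-\theta)\le\nu W/2-\lambda\theta .$$
So (4) yields $1+\lambda\theta\le(1+\nu/2)\,\mathbb E[W]$, which says that $\mathbb E[W]\ge1/\rho$.

If $y^*<\theta$, then by (4) it suffices to show that $y^*p+L(t)\le W/\sqrt3$ in every state. For $t\le\theta$ this follows from Lemma 7(a,c). For $t>\theta$, we have
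$$\frac{y^*p+L(t)}{t}\le\frac\theta t\,p+\Big(1-\frac\theta t\Big)\lambda . \tag{5}$$
If $s\ge t$, then $W\ge t$. Both $p$ and $\lambda$ are then at most $W/(\sqrt3t)$, as required. If $s<t$, then $p\le1/2<\lambda$. Since $t\le1$, the right side of (5) is at most $\theta p+\lambda(1-\theta)=\theta p+1/4$. On the other hand, Lemma 7(b) gives
$$\frac{W}{\sqrt3\,t}\ge\frac{2(p+\lambda)}{\sqrt3\,\nu}\ge0.55p+0.3>\theta p+\frac14 .\qquad∎$$

**A Lower Bound Example.** Let $P$ be any function of the two social utilities, and measure utility in units of $b/3$. By mirroring, assume $P(1,1)\ge1/2$. Give $B$ the single candidate $(0,1)$, put $\pi=P(\rho,1)$, and let $\eta>0$ be small.

- If $\pi<\sqrt3/2$, give $A$ the candidates $(1,0)$ and $(1/\sqrt3+\eta,\,1-\eta)$. The second pays less than $1/2$, so $A$ nominates the first. The ratio is $\rho$.
- If $\pi\ge\sqrt3/2$, give $A$ the candidates $(\rho,0)$ and $(\rho\pi-\eta,\,1-\eta)$. Again $A$ nominates the first. As $\eta\to0$, the ratio tends to $(1+\rho\pi)/(1+\pi/\sqrt3)$. This increases in $\pi$ and equals $\rho$ at $\pi=\sqrt3/2$.

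By Theorem 3, the rule $G$ is not stable.

## 5 Non-Monotone Rules

The conflict disappears once the odds may depend on how utility is split between the camps. Define the *stake rule* by
$$p=\frac{\alpha}{\alpha+\beta}=\frac12+\frac{s-t}{2(\alpha+\beta)} .$$
This is the linear link rule of [6] with the fixed normalizer $b$ replaced by the total stake. The nominee with the larger social utility is still the favorite, and raising either utility of a nominee still raises its chance of winning. The rule falls outside Definition 1 because it is not a function of $s$ and $t$ alone.

**Theorem 7.** *Under the stake rule, every egoistic instance is an exact potential game. In particular, it has a PNE, and every sequence of strictly improving deviations is finite. The PoA and the distortion equal $3/2$, both for PNE and for CCE. No rule that sees only the two nominees has distortion below $3/2$, even on determined instances.*

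*Proof.* Put $D=\alpha\beta/(\alpha+\beta)=q\alpha=p\beta$. The payoffs are $a_{ij}=x_i-D_{ij}$ and $b_{ij}=y'_j-D_{ij}$. So a unilateral deviation changes the deviator's payoff by exactly the change in
$$\Phi_{ij}=x_i+y'_j-D_{ij}.$$
Thus $\Phi$ is an exact potential [9], and any state maximizing it is a PNE.

By symmetry, let the best candidate belong to $A$, with social utility $\sigma$. Let $\alpha^*,\beta^*$ be the stakes after $A$ switches to it. Its payoff is then
$$x'+\frac{(\alpha^*)^2}{\alpha^*+\beta^*}\ \ge\ x'+\alpha^*-\beta^*=x'+\sigma-t .$$
Every CCE therefore satisfies
$$\sigma\le\mathbb E[t+p\alpha]=\mathbb E[SU+D].$$
Since $D\le(\alpha+\beta)/4\le(s+t)/4\le SU/2$, the distortion is at most $3/2$. The example below gives the lower bounds. ∎

**A Tight Example.** Take any rule, and measure utility in units of $b/2$. By mirroring, assume that $(1,0)$ beats $(0,1)$ with probability at least $1/2$. Give $B$ only $(0,1)$, and give $A$ the candidates $(1,0)$ and $(1/2-\eta,\,1-\eta)$. Party $A$ strictly prefers the first, even if the second would win with certainty. The equilibrium welfare is 1, while the best candidate has social utility $3/2-2\eta$.

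Under the stake rule, the second candidate's winning probability tends to 1 as $\eta\to0$. So the PoA of the stake rule is $3/2$ as well.

## 6 Conclusions and Future Work

Table 2 collects the results.

| Rule | PNE guaranteed | Tight bound |
|---|---|---|
| Every stable monotone rule | ✓ | PoA and distortion $2$ |
| Best stable monotone rules on a range of ratio $\Lambda$ | ✓ | PoA and distortion $2-\Theta(1/\log\Lambda)$ |
| Bradley-Terry | × | PoA $(1+\sqrt5)/2$ † |
| Best monotone rule | × | distortion $1+1/\sqrt3$ † |
| Stake rule (least distortion of all rules) | ✓ | PoA and distortion $3/2$ † |

**Table 2.** Results for egoistic two-party games. †: the same value holds for CCE.

An electorate that responds monotonically to total welfare alone, and breaks ties fairly, can guarantee stable nominations only by accepting the worst-case efficiency of a coin flip. One that responds to the two sides' stakes can guarantee stability together with the least possible distortion.

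Theorem 3 uses fair ties, and we do not know whether it extends to rules biased toward an incumbent. It also remains open to describe all stable rules of distortion $3/2$, and to find an analogue of the stake rule for three or more parties.
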